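# A short proof of the consistency of mixed data canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

Mixed data canonical correlation (MDCANCOR) reduces the dimension of a functional predictor by correlating it with spline transformations of a scalar response. We give a short, self-contained proof of the theorem of Wang, Lin and Zhang that the first $K$ canonical correlations and directions are estimated consistently. The proof bounds the error of one penalized regression and then perturbs a diagonal matrix, so that all $K$ directions are handled together. It assumes the $K$-index model with the linearity condition, four moments, a coercive penalized covariance, unique smooth canonical directions, and a smoothing parameter with $\alpha\to0$ and $\sqrt n\alpha\to\infty$. For a fixed spline basis these assumptions are weaker than the original ones. The same proof allows $o(\sqrt n)$ quasi-uniform nonrandom knots when the response density is bounded below and the limiting correlations are distinct. Two examples show that knots varying with $n$ must be restricted in some way.

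AMS 2000 subject classifications: Primary 62G20; secondary 62G08, 62H20.

Keywords and phrases: Canonical correlation, Consistency, Dimension reduction, Functional regression, Penalized least squares.

## 1. INTRODUCTION

Regression on a curve becomes tractable when the response depends on only a few projections of the curve. Let $H$ be the space of square integrable functions on a compact interval, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a centered predictor $x\in H$ and a response $y\in[c,d]$, consider the model

$$y=f(\langle\eta_1,x\rangle,\ldots,\langle\eta_K,x\rangle,\varepsilon),\tag{1}$$

where $f$ is unknown and $\varepsilon$ is independent of $x$. The span $E_K$ of $\eta_1,\ldots,\eta_K$ is the effective dimension reduction space. It can be estimated by functional versions [4, 5] of sliced inverse regression [9]. Wang, Lin and Zhang [11], extending Fung et al. [6], proposed MDCANCOR, a penalized canonical correlation analysis of $x$ and a spline basis evaluated at $y$. Their main result [11, Theorem 3.1] says that the estimates exist and are consistent. That theorem is the subject of this paper.

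The proof in [11] follows Leurgans et al. [8] and Ferré and Villa [4]. It obtains existence from weak compactness. For consistency, it compares a sample problem, a penalized population problem and an unpenalized population problem, using uniform convergence of a ratio, and then passes from maxima to maximizers. This route is best suited to the leading direction, which is the case treated in [4, Theorem 2] and in the later robust theory of Boente and Kudraszow [1]. From the second direction on, the three problems have different constraint sets, and these must also be compared.

We work with a linear equation instead. The estimates are the singular vectors of the map $\hat T$ that sends a spline to its penalized regression on $x$. Subtracting the population normal equation from the sample one shows that $\hat T$ is close to an explicit map $T$ of rank $K$, and every limit in the theorem is read off from this bound. There is no weak compactness argument, no intermediate optimization problem and no comparison of constraint sets. Nor is an estimate of $\mathrm{cov}(E(x|y))$ needed. The tools are the Riesz representation theorem and the min–max formula for matrix eigenvalues.

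The link with regression is not new. Hastie et al. [7] showed that penalized canonical correlation analysis amounts to a penalized regression followed by an eigendecomposition. Buenfil and Lila [2] and Donnat and Tuzhilina [3] use such a reduction to construct and analyze sparse estimators. Closest to the present setting, Wang and Lian [10] derive rates for functional sliced inverse regression in a reproducing kernel Hilbert space from a connection with functional linear regression. Our lower bound on the penalized sample covariance is the device of [4, 8], and our split into noise and bias is the usual one for ridge regression. The contribution here is to assemble these ideas into a short and complete proof for MDCANCOR.

Section 2 recalls the method, and Section 3 states the theorem. Section 4 deals with knots that vary with the sample size, and Section 5 concludes. The Appendix contains the proofs, which use no result of the papers cited.

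## 2. THE MDCANCOR METHOD

### 2.1 Canonical directions

Let $S\subset H$ be the Sobolev space of order $m$. It is dense in $H$ and complete under the norm $(\|\beta\|^2+\|\beta^{(m)}\|^2)^{1/2}$. Let $\Gamma$ be the covariance operator of $x$, and put

$$Q_\alpha(\beta,h)=\langle\Gamma\beta,h\rangle+\alpha\langle\beta^{(m)},h^{(m)}\rangle .$$

Take the B-splines of a fixed order $l$ with $\chi_n$ nonrandom internal knots in $[c,d]$, and let $\pi(y)$ collect the first $q=\chi_n+l-1$ of them. For $j=1,\ldots,K$, the canonical pair $(\mathbf b_j,\beta_j)\in\mathbb R^q\times S$ maximizes

$$\gamma_0(\mathbf b,\beta)=\mathrm{cor}^2(\mathbf b^T\pi(y),\langle x,\beta\rangle)$$

subject to $\mathbf b^T\mathrm{var}(\pi(y))\mathbf b_i=\langle\Gamma\beta,\beta_i\rangle=0$ for $i<j$. The maximum is denoted by $\lambda_j$. Ratios are considered only where their denominators are positive.

Two assumptions concern the population alone. We keep the labels of [11].

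**(a1)** For each $\beta\in H$, $E(\langle x,\beta\rangle|\xi)$ is linear in $\xi=(\langle\eta_1,x\rangle,\ldots,\langle\eta_K,x\rangle)^T$.

**(a5)** Each of the $K$ problems above has a maximizer, which is unique up to rescaling of its two components.

Under (a5) the matrix $\mathrm{var}(\pi(y))$ is nonsingular, since adding a null vector to $\mathbf b_1$ would give another maximizer. The method is invariant under invertible affine changes of $\pi(y)$. We may therefore replace $\pi(y)$ by a vector $z=z(y)$ with mean zero and identity covariance whose first $K$ coordinates are the canonical variates. Then $\mathbf b_j$ is the $j$th coordinate vector $\mathbf e_j$.

Define $C:\mathbb R^q\to H$ by $C\mathbf b=E(x\,z^T\mathbf b)$, and let $C^*$ be its adjoint. Put $r_j=\sqrt{\lambda_j}$, and scale $\beta_j$ so that $\langle\Gamma\beta_j,\beta_j\rangle=1$ and $\langle C\mathbf e_j,\beta_j\rangle=r_j$. Finally, set

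$$T\mathbf b=\sum_{j=1}^K r_j(\mathbf e_j^T\mathbf b)\beta_j,\qquad \Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_K,0,\ldots,0),$$

so that $\langle\Gamma T\mathbf b,T\mathbf b\rangle=\mathbf b^T\Lambda\mathbf b$.

**Lemma 2.1.** *Assume model* (1), $E\|x\|^2<\infty$, (a1) *and* (a5). *Then $\lambda_1>\cdots>\lambda_K>0$, the range of $C$ lies in $\Gamma E_K$, and*

$$C=\Gamma T.\tag{2}$$

**Remark.** Equation (2) says that $T\mathbf b$ is the slope in the population regression of $\mathbf b^Tz$ on $x$. The lemma combines the classical equations of canonical analysis with the basic observation of inverse regression [5, 9]. It is proved in Appendix A.1.

### 2.2 Estimation of the canonical directions

Suppose that we observe $n$ independent copies of $(x,y)$. Let $\hat\Gamma$, $\hat C$ and $\hat G$ be the sample versions of $\Gamma$, $C$ and $\mathrm{var}(z)=I$, centered at the sample means and with divisor $n$. Define $\hat Q_\alpha$ by putting $\hat\Gamma$ in place of $\Gamma$. The estimate $(\hat{\mathbf b}_j,\hat\beta_j)$ maximizes

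$$\hat\gamma_\alpha(\mathbf b,\beta)=\frac{\langle\hat C\mathbf b,\beta\rangle^2}{\hat Q_\alpha(\beta,\beta)\;\mathbf b^T\hat G\mathbf b}\tag{3}$$

over $\mathbb R^q\times S$, subject to $\mathbf b^T\hat G\hat{\mathbf b}_i=\hat Q_\alpha(\beta,\hat\beta_i)=0$ for $i<j$. The maximum is denoted by $\lambda_j^n$.

## 3. ASYMPTOTIC PROPERTIES

Three further assumptions are needed.

**(a2)** $E\|x\|^4<\infty$.

**(a3)** $\rho=\inf\{Q_1(\beta,\beta):\beta\in S,\ \|\beta\|=1\}>0$.

**(a4)** $\alpha\to0$ and $\sqrt n\,\alpha\to\infty$.

Write $|\cdot|$ for the Euclidean norm and $\kappa_n=E|z|^4$. The mode of convergence is that of [8, 11].

**Definition.** Estimates $\hat\beta$ *converge to $\beta$ in the $\Gamma$-norm* if $\mathrm{cor}^2(\langle x,\hat\beta\rangle,\langle x,\beta\rangle)\xrightarrow{p}1$. The correlation is taken over a new observation $x$, with the sample held fixed.

**Theorem 3.1.** *Assume model* (1) *and* (a1)–(a5). *Let the knots be fixed. More generally, let them vary in such a way that $\kappa_n=o(n)$ and the targets $\lambda_j,\beta_j$ do not depend on $n$. Then, with probability tending to one, all $K$ successive maxima of $\hat\gamma_\alpha$ are attained. For every choice of maximizers and every $j\le K$,*

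$$\lambda_j^n\xrightarrow{p}\lambda_j,\qquad \gamma_0(\hat{\mathbf b}_j,\hat\beta_j)\xrightarrow{p}\lambda_j,\qquad \hat\beta_j\to\beta_j\ \text{ in the }\Gamma\text{-norm}.$$

The proof is in Appendix A.2.

**Remark.** These are all the conclusions of [11, Theorem 3.1]. That theorem also assumes a moment of order greater than four, and a condition (a9) on the conditional moments of $x$ given $y$. Neither is needed here. Its statement treats $\lambda_j$ and $\beta_j$ as fixed limits and places no condition on the knots. Read with a fixed basis, it is contained in Theorem 3.1. Read with arbitrary varying knots, it is false, as the next section shows. That section also covers the usual growing bases, for which the targets may move with $n$.

## 4. KNOTS THAT VARY WITH THE SAMPLE SIZE

### 4.1 Quasi-uniform knots

For their other results, the authors of [11] assume a response density bounded away from zero and infinity, and $O(n^{\epsilon})$ knots with $\epsilon<1/2$. The next theorem covers this regime when the knots are *quasi-uniform*, meaning that the ratio of the longest to the shortest knot interval stays bounded.

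**Theorem 4.1.** *Assume model* (1), (a1)–(a4), *and* (a5) *for each $n$. Suppose that $y$ has a density bounded below by $f_0>0$ on $[c,d]$, and that the knots are quasi-uniform with $\chi_n\to\infty$ and $\chi_n=o(\sqrt n)$.*

(i) *We have $\kappa_n=o(n)$, and $F=\mathrm{span}(\beta_1,\ldots,\beta_K)$ does not depend on $n$.*

(ii) *Let $(\lambda_j^*,\beta_j^*)$ be the eigenpairs on $F$, in decreasing order, of the form $\mathrm{var}\,E(\langle x,\beta\rangle|y)$ relative to $\langle\Gamma\beta,\beta\rangle$. If the $\lambda_j^*$ are distinct, the conclusions of Theorem 3.1 hold with limits $\lambda_j^*$ and $\beta_j^*$.*

The proof is in Appendix A.3.

### 4.2 Two counterexamples

Let $y$ and $y'$ be independent and uniform on $[-1,1]$, and let $x(t)=y+y'+w(t)$ for $t\in[0,1]$. Here $w$ is an independent centered Gaussian element of $H$ with $\int w=0$, whose covariance is injective on the functions of integral zero. Take $K=m=1$, $l=2$ and $\eta_1\equiv1$.

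Model (1) holds with $f$ the conditional quantile function of $y$ given $\xi=y+y'$. Conditions (a1) and (a2) are immediate, as is (a9) of [11], and (a3) follows from Poincaré's inequality. For a spline $s$, we have $\mathrm{cov}(s(y),\langle x,\beta\rangle)=\mathrm{cov}(s(y),y)\int\beta$. Hence

$$\mathrm{cor}^2(s(y),\langle x,\beta\rangle)\le\tfrac12\,\mathrm{cor}^2(s(y),y),\tag{4}$$

and the left side equals $1/2$ exactly when $s$ is linear and $\beta$ is constant. So (a5) holds for any distinct knots, always with $\lambda_1=1/2$ and the same $\beta_1$.

**Example 4.1** (too many knots). Take $n^3$ equally spaced knots. With probability $1-O(1/n)$, no two responses lie in the same or adjacent knot intervals. Some spline then interpolates the points $(y_i,\int x_i)$. Since $\beta\equiv1$ carries no penalty, $\lambda_1^n=1$ on this event.

**Example 4.2** (knots too close). Take the three knots $-n^{-2},0,n^{-2}$, and let $B$ be the hat function on $[-n^{-2},n^{-2}]$. With probability at least $1-1/n$, $B$ vanishes at every observed response. Adding $tB$ to a maximizing spline then gives another maximizer. By symmetry $\mathrm{cov}(B(y),y)=0$, so (4) shows that $\gamma_0$ tends to zero along these maximizers as $t\to\infty$.

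## 5. CONCLUSION

Under the assumptions of Theorem 3.1, the consistency of MDCANCOR comes down to that of a penalized linear regression. The linearity condition gives the population regression rank $K$, and uniqueness separates its singular values. Assumption (a4) makes both the noise and the bias of the sample regression vanish. The remaining matrix argument does not depend on the dimension, which is why it also serves for the growing bases of Theorem 4.1.

## APPENDIX A. PROOFS

### A.1 Proof of Lemma 2.1

A tie $\lambda_j=\lambda_{j+1}$ would make pair $j+1$ a second maximizer at step $j$. If $\lambda_K=0$, every admissible pair would be a maximizer at step $K$, and the admissible $\beta$ are not all proportional because $S$ has infinite dimension. Both cases contradict (a5).

Let $\beta\perp\Gamma E_K$. Then $\langle x,\beta\rangle$ is uncorrelated with $\xi$, so its conditional mean given $\xi$, being linear, is zero. Since $z$ is a function of $(\xi,\varepsilon)$ and $\varepsilon$ is independent of $x$, we get $C^*\beta=E\{zE(\langle x,\beta\rangle|\xi)\}=0$. Thus the range of $C$ lies in $\Gamma E_K$.

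Next we show by induction that, for $j\le K$,

$$C\mathbf e_j-r_j\Gamma\beta_j=0,\qquad C^*\beta_j-r_j\mathbf e_j=0.\tag{5}$$

The first-order conditions at step $j$ make the two left sides orthogonal to all $\beta\in S$ and all $\mathbf b$, respectively, that satisfy the constraints. They are also orthogonal to $\beta_i$ and $\mathbf e_i$ for $i<j$, because (5) for $i$ gives $\langle C\mathbf e_j,\beta_i\rangle=\langle C\mathbf e_i,\beta_j\rangle=0$. So they are orthogonal to $S$ and $\mathbb R^q$, and they vanish.

Finally, $C^*$ has rank at most $K$, so by (5) its range is spanned by $\mathbf e_1,\ldots,\mathbf e_K$. Hence $C\mathbf e_k=0$ for $k>K$, and (2) follows. □

### A.2 Proof of Theorem 3.1

Let $U$ and $W$ be centered random elements of Hilbert spaces. Their sample cross-covariance is $n^{-1}\sum U_i\otimes W_i-\bar U\otimes\bar W$. Computing variances in the Hilbert–Schmidt norm bounds its expected error in operator norm by

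$$\Big(\frac{E(\|U\|^2\|W\|^2)}{n}\Big)^{1/2}+\frac{(E\|U\|^2\,E\|W\|^2)^{1/2}}{n}\le\frac{2(E\|U\|^4\,E\|W\|^4)^{1/4}}{\sqrt n}.$$

Apply this to $(x,x)$, $(x,z)$ and $(z,z)$. By (a2) and $\kappa_n=o(n)$, the bounds are $O(n^{-1/2})$, $o(n^{-1/4})$ and $o(1)$. So (a4) gives

$$\|\hat\Gamma-\Gamma\|=o_p(\alpha),\qquad\|\hat C-C\|=o_p(\sqrt\alpha),\qquad\|\hat G-I\|=o_p(1).\tag{6}$$

**(i) Existence.** For $\alpha\le1$, (a3) gives $Q_\alpha(\beta,\beta)\ge\alpha Q_1(\beta,\beta)\ge\alpha\rho\|\beta\|^2$. We work on the event that $\|\hat\Gamma-\Gamma\|\le\alpha\rho/2$ and $\|\hat G-I\|\le1/2$, whose probability tends to one. On it,

$$\|\beta\|_n^2:=\hat Q_\alpha(\beta,\beta)\ge\tfrac12Q_\alpha(\beta,\beta)\ge\tfrac12\alpha\rho\|\beta\|^2\qquad(\beta\in S).\tag{7}$$

Also $\|\beta\|_n^2\ge\alpha\|\beta^{(m)}\|^2$. Thus $\|\cdot\|_n$ is equivalent to the Sobolev norm, and $(S,\hat Q_\alpha)$ is a Hilbert space. The Riesz theorem gives a linear map $\hat T:\mathbb R^q\to S$ with

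$$\hat Q_\alpha(\hat T\mathbf b,\beta)=\langle\hat C\mathbf b,\beta\rangle\qquad(\beta\in S).\tag{8}$$

Let $\hat M$ be the symmetric matrix with $\mathbf b^T\hat M\mathbf b=\|\hat T\mathbf b\|_n^2$. By (3), (8) and the Cauchy–Schwarz inequality,

$$\hat\gamma_\alpha(\mathbf b,\beta)\le R(\mathbf b):=\frac{\mathbf b^T\hat M\mathbf b}{\mathbf b^T\hat G\mathbf b},$$

with equality exactly when $\hat T\mathbf b$ is a multiple of $\beta$. The successive maximizers of $R$ are $\hat G$-orthogonal eigenvectors of $\hat M$ relative to $\hat G$. Their images under $\hat T$ are $\hat Q_\alpha$-orthogonal, so equality is compatible with the constraints on $\beta$ at every step. Hence all $K$ maxima are attained, $\lambda_j^n$ is the $j$th largest relative eigenvalue, and any sequence of maximizers satisfies

$$\hat M\hat{\mathbf b}_j=\lambda_j^n\hat G\hat{\mathbf b}_j,\qquad\hat\beta_j\propto\hat T\hat{\mathbf b}_j\ \text{ if }\lambda_j^n>0.\tag{9}$$

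**(ii) Consistency.** Since the targets are fixed, there are constants $L$ and $g>0$ such that

$$\sup_{|\mathbf b|=1}\big(\|T\mathbf b\|+\|(T\mathbf b)^{(m)}\|\big)\le L,\qquad|\Lambda_{kk}-\lambda_j|\ge g\quad(j\le K,\ k\ne j).\tag{10}$$

The second bound comes from Lemma 2.1.

Let $|\mathbf b|=1$ and $h=(\hat T-T)\mathbf b$. By (8),

$$\|h\|_n^2=\langle(\hat C-\hat\Gamma T)\mathbf b,h\rangle-\alpha\langle(T\mathbf b)^{(m)},h^{(m)}\rangle .$$

By (2) and (6), the operator $\hat C-\hat\Gamma T=(\hat C-C)-(\hat\Gamma-\Gamma)T$ has norm $o_p(\sqrt\alpha)$. Bounding $\|h\|$ by (7), and $\sqrt\alpha\|h^{(m)}\|$ by $\|h\|_n$, we obtain the key estimate

$$\sup_{|\mathbf b|=1}\|(\hat T-T)\mathbf b\|_n\le\sqrt{\frac{2}{\alpha\rho}}\,\|\hat C-\hat\Gamma T\|+L\sqrt\alpha=o_p(1).\tag{11}$$

For unit $\mathbf b$, $\|T\mathbf b\|_n^2$ differs from $\mathbf b^T\Lambda\mathbf b\le1$ by at most $L^2(\|\hat\Gamma-\Gamma\|+\alpha)$. So (11) yields $\|\hat M-\Lambda\|=o_p(1)$. Thus $R(\mathbf b)=\mathbf b^T\Lambda\mathbf b+o_p(1)$ uniformly on the unit sphere, and the min–max formula gives

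$$\lambda_j^n=\max_{\dim V=j}\ \min_{\mathbf b\in V,\,|\mathbf b|=1}R(\mathbf b)=\lambda_j+o_p(1).$$

Scale $\hat{\mathbf b}_j$ to have unit length and nonnegative $j$th coordinate. By (9),

$$(\Lambda-\lambda_jI)\hat{\mathbf b}_j=(\Lambda-\hat M)\hat{\mathbf b}_j+(\lambda_j^n\hat G-\lambda_jI)\hat{\mathbf b}_j,$$

which has norm $o_p(1)$. The gap in (10) then forces $|\hat{\mathbf b}_j-\mathbf e_j|=o_p(1)$. Using (11) again,

$$\|\hat T\hat{\mathbf b}_j-r_j\beta_j\|_n\le\|(\hat T-T)\hat{\mathbf b}_j\|_n+\|T(\hat{\mathbf b}_j-\mathbf e_j)\|_n=o_p(1).$$

By (7), $\langle\Gamma\beta,\beta\rangle\le2\|\beta\|_n^2$. So, in mean square over a new observation, $\langle x,\hat T\hat{\mathbf b}_j\rangle$ is within $o_p(1)$ of $r_j\langle x,\beta_j\rangle$, and $\hat{\mathbf b}_j^Tz$ is within $o_p(1)$ of $\mathbf e_j^Tz$. These two targets have variances $\lambda_j\ge g$ and $1$, so the corresponding correlations differ by $o_p(1)$. Since $\hat\beta_j\propto\hat T\hat{\mathbf b}_j$ with probability tending to one,

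$$\mathrm{cor}^2(\langle x,\hat\beta_j\rangle,\langle x,\beta_j\rangle)=1+o_p(1),\qquad\gamma_0(\hat{\mathbf b}_j,\hat\beta_j)=\lambda_j+o_p(1).\qquad\square$$

### A.3 Proof of Theorem 4.1

(i) On an interval of length $\delta$, a polynomial $p$ of degree less than $l$ satisfies $\sup p^2\le l^2\delta^{-1}\int p^2$, as one sees by expanding in Legendre polynomials. For $|\mathbf b|=1$, the spline $\mathbf b^Tz(\cdot)$ has $\int_c^d(\mathbf b^Tz)^2\le1/f_0$. Taking $\delta$ to be the length of the shortest knot interval, we get $|z|^2\le l^2/(f_0\delta)$. Since $E|z|^2=q$,

$$\kappa_n\le\frac{ql^2}{f_0\delta}=O(\chi_n^2)=o(n).$$

By (a5), $\Gamma$ is injective on $S$, for otherwise a null function could be added to $\beta_1$. So the space $\{\beta\in S:\Gamma\beta\in\Gamma E_K\}$, which does not involve the knots, has dimension at most $K$. It contains $\beta_1,\ldots,\beta_K$ by Lemma 2.1, and therefore equals $F$.

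(ii) By (5), the $(\lambda_j,\beta_j)$ are the eigenpairs on $F$ of the form $|C^*\beta|^2$ relative to $\langle\Gamma\beta,\beta\rangle$. Now $|C^*\beta|^2$ is the variance of the $L^2$ projection of $E(\langle x,\beta\rangle|y)$ on the splines. In particular, $\lambda_K^*\ge\lambda_K>0$.

The B-splines form a nonnegative partition of unity with shrinking supports. Their span therefore approximates every continuous function uniformly, and hence every square integrable function of $y$ in mean square. It follows that $|C^*\beta|^2\to\mathrm{var}\,E(\langle x,\beta\rangle|y)$.

Since $F$ is finite-dimensional and the $\lambda_j^*$ are distinct, $\lambda_j\to\lambda_j^*$ and, up to sign, $\beta_j\to\beta_j^*$ in every norm on $F$. So (10) holds for all large $n$. Appendix A.2 used the constancy of the targets only to obtain (10). Its estimates thus remain valid, and combining them with these limits proves the claim. □
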